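# Minimax rates for the entries of the inverse of a sparse covariance matrix, with applications to regression and portfolio optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Many multivariate procedures use a covariance matrix only through its inverse. For a sparse covariance matrix, their errors are usually bounded by means of the matrix ℓ∞ error $\alpha_n$ of a positive-definite thresholding estimator. We determine how small these errors can be made. We assume $n$ Gaussian observations, eigenvalues bounded away from zero and infinity, a dimension $p\ge n$ that is polynomial in $n$, and a sparsity radius that is at least a power of $n$. If $p/n$ or $1/\alpha_n$ is also at least a power of $n$, then, up to logarithmic factors, the minimax error for an off-diagonal entry of the inverse or for a partial correlation is
$$\max_{k\ge1}\ \min\{(\alpha_n\wedge1)^k,\ n^{-1/2}(p/n)^{(k-1)/2}\}.$$
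The same rate holds for other non-polynomial analytic matrix functions and for the relative error in the variance of the minimum variance portfolio. For regression coefficients with bounded Euclidean norm and no sparsity, the sup-norm rate has $(\alpha_n\wedge1)^{k-1}$ in place of $(\alpha_n\wedge1)^k$. With $s$ nonzero covariances per row and $p/n$ at least a power of $n$, a partial correlation is root-$n$ estimable if and only if $s^2\log p=O(\sqrt n)$.

**Keywords** Information percolation · Matrix ℓ∞ norm · Minimax rate · Minimum variance portfolio · Partial correlation · Sparse covariance matrix

## 1 Introduction

Partial correlations, regression coefficients and the minimum variance portfolio (MVP) all depend on a covariance matrix $\Sigma$ through $\Omega=\Sigma^{-1}$. When the columns of $\Sigma$ lie in a weak $\ell_q$ ball of radius $c_{n,p}$, thresholding estimates $\Sigma$ in the matrix ℓ∞ norm at the rate
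$$\alpha_n=c_{n,p}(\log p/n)^{(1-q)/2}$$
(Bickel and Levina 2008; Cai and Zhou 2012). The fixed support positive-definite (FSPD) modification of Choi et al. (2019) makes this estimator invertible. Cho et al. (2021) show that the modification can retain the ℓ∞ rate, and they use that rate to bound the errors of the inverse and of the MVP. They close by proposing the sup-norm error of regression coefficients as a further application. Such arguments bound the error of one plug-in rule. They leave open how accurately the downstream quantities can be estimated.

Sharp answers are known under other forms of sparsity. If $\Omega$ itself has $s$ nonzero entries per row, its entries have minimax rate $n^{-1/2}+s\log p/n$ (Ren et al. 2015). The same rate holds for a regression coefficient when the coefficient vector is $s$-sparse (Cai and Guo 2017) or the relevant row of $\Omega$ is (Bradic et al. 2022). These lower bounds take $s$ below $\sqrt p$ by a power; see Bradic et al. (2019) for approximate sparsity. The inverse of a sparse matrix, however, need not be even approximately sparse. Fan et al. (2015) treat entrywise quadratic and $\ell_r$ functionals of a sparse $\Sigma$, and Koltchinskii (2021) treats smooth functionals of an unstructured $\Sigma$ with $p\ll n$. Neither covers the present problem.

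In this paper, we find the minimax rates up to logarithmic factors for Gaussian data with bounded spectrum, under the polynomial growth conditions (A1) and (A2) below. Suppose, for example, that $\Sigma$ has at most $s=n^a$ nonzero off-diagonal entries per row, where $0<a<1/2$, and that $p=n^b$ with $b\ge1$. The minimax error of a partial correlation is then $n^{-r+o(1)}$, where
$$r=\min_{k\ge1}\max\Big\{k\Big(\frac12-a\Big),\ \frac{1-(k-1)(b-1)}2\Big\}.$$
As $a$ increases, the exponent alternates between ranges in which it depends only on the sparsity and ranges in which it depends only on the dimension. The number of ranges tends to infinity as $b\downarrow1$. For $p=n^{3/2}$ the exponents are as follows.

| Range of $a$ | $(0,\frac14]$ | $[\frac14,\frac38]$ | $[\frac38,\frac5{12}]$ | $[\frac5{12},\frac12)$ |
|---|---|---|---|---|
| Plug-in bound | $\frac12-a$ | $\frac12-a$ | $\frac12-a$ | $\frac12-a$ |
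| Minimax, partial correlation | $\frac12$ | $1-2a$ | $\frac14$ | $\frac32-3a$ |
| Minimax, dense regression in sup-norm | $\frac12-a$ | $\frac14$ | $1-2a$ | $1-2a$ |

When $p/n$ grows polynomially, we also locate the root-$n$ boundary for partial correlations with no logarithmic gap. It is $s^2\log p\asymp\sqrt n$, compared with $s\log p\asymp\sqrt n$ for a sparse inverse.

The upper bounds come from repeatedly correcting the FSPD inverse with fresh data. One correction is the de-biasing step of Janková and van de Geer (2015). Further corrections follow the higher-order estimators of Robins et al. (2008) and Kong and Valiant (2018).

Our main contribution is the lower bound, which shows that this hierarchy is optimal at every order. It has two ingredients. First, exactly sparse covariance matrices can statistically imitate dense perturbations. This uses moment matching (Lepski et al. 1999; Cai and Low 2011). Second, a chain of weak, dense correlations hides its overall sign. This adapts information percolation (Abbe and Boix-Adserà 2020; Polyanskiy and Wu 2020) to Gaussian samples, through a $\chi^2$ comparison of channels in the spirit of Makur and Polyanskiy (2018).

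Section 2 defines the estimator and bounds its error. In Sect. 3, we prove the lower bounds and obtain the minimax rates. Section 4 treats the MVP, and Sect. 5 discusses what remains open.

## 2 Iterated correction of the FSPD inverse

### 2.1 Model and assumptions

Fix $0\le q<1$, $\kappa>1$ and $0<\epsilon<1$. Let $\mathcal G_q(c_{n,p})$ be the class of symmetric matrices in which the $k$th largest off-diagonal magnitude of each column is at most $(c_{n,p}/k)^{1/q}$. For $q=0$, each column has at most $c_{n,p}$ nonzero off-diagonal entries. A sufficient condition for membership is $\max_j\sum_{i\ne j}|\sigma_{ij}|^q\le c_{n,p}$, with $0^0=0$.

We observe independent $X_1,\dots,X_n\sim N(0,\Sigma)$, where
$$\Sigma\in\mathcal F=\{\Sigma\in\mathcal G_q(c_{n,p}):\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I\}.$$
We write $\Omega=(\omega_{ij})=\Sigma^{-1}$ and $\rho_{12}=-\omega_{12}/\sqrt{\omega_{11}\omega_{22}}$. In the regression problem we also observe $Y_i\mid X_i\sim N(X_i^\top\beta,\sigma^2)$, where $\|\beta\|_2\le1$ and $\sigma\le1$ are unknown. For a target $\tau$, let
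$$\mathcal R(\tau)=\inf_{\hat\tau}\sup\mathbb E|\hat\tau-\tau|,$$
with the supremum taken over the corresponding model.

Put $\lambda=\sqrt{\log p/n}$, so that $\alpha_n=c_{n,p}\lambda^{1-q}$. Define
$$\delta_+=\alpha_n\wedge1,\qquad\delta_-=(\alpha_n/\log p)\wedge1,\qquad v_k=n^{-1/2}(p/n)^{(k-1)/2},$$
$$\psi(\delta)=\max_{k\ge1}\min\{\delta^k,v_k\},\qquad\varphi(\delta)=\max_{k\ge1}\min\{\delta^{k-1},v_k\}.$$
Our assumptions are

**(A1)** $n\le p\le n^{1/\epsilon}$ and $c_{n,p}\ge n^\epsilon$.

**(A2)** $p\ge n^{1+\epsilon}\delta_+^2$.

Given (A1), the assumption (A2) holds if $p\ge n^{1+\epsilon}$ or if $\alpha_n\le n^{-\epsilon/2}$. It implies $v_k>\delta_+^{k-1}$ for $k>1+1/\epsilon$. Hence, for $\delta\le\delta_+$, both maxima are attained at some $k\le2+1/\epsilon$.

Throughout, $n$ is sufficiently large, and the constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters. For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\gamma_1$ is the smallest eigenvalue. We use two standard inequalities.

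**Theorem A** (i) (Janson 1997, Theorem 5.10) *If $Z$ is a polynomial of degree at most $r$ in jointly Gaussian variables, then $\|Z\|_{L^t}\le(t-1)^{r/2}\|Z\|_{L^2}$ for $t\ge2$.*

(ii) (A special case of Tropp 2012, Theorem 1.4) *Let $F$ be a symmetric $p\times p$ matrix with zero diagonal. Suppose that its entries above the diagonal are independent, centered, bounded by $b$ and of variance at most $w$. Then*
$$\Pr(\|F\|_2\ge t)\le2p\exp\{-t^2/(2pw+2bt/3)\}.$$

We also use the following identity for centered Gaussian densities. It follows by direct integration when $\Sigma_1^{-1}+\Sigma_2^{-1}\succ\Sigma_0^{-1}$:
$$\int\frac{\phi_{\Sigma_1}\phi_{\Sigma_2}}{\phi_{\Sigma_0}}=\det\{I-\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_0^{-1}(\Sigma_2-\Sigma_0)\}^{-1/2}.\tag{1}$$

### 2.2 The estimator

For a fixed $K\ge1$, split the sample into folds $0,\dots,K$ of size $\lfloor n/(K+1)\rfloor$. Let $S_k$ and $r_k$ be the averages of $X_iX_i^\top$ and $X_iY_i$ over fold $k$. Obtain $\hat\Sigma$ by hard thresholding the off-diagonal entries of $S_0$ at $C_0\lambda$, where $C_0$ is a large constant. We take the limiting form of the FSPD modification,
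$$\tilde\Sigma=\hat\Sigma+\{\kappa^{-1}-\gamma_1(\hat\Sigma)\}_+I,\qquad P=\tilde\Sigma^{-1}.$$
Starting from $\Omega^{(0)}=P$ and $\beta^{(0)}=0$, set
$$\Omega^{(k)}=\Omega^{(k-1)}+P(I-S_k\Omega^{(k-1)}),\qquad\beta^{(k)}=\beta^{(k-1)}+P(r_k-S_k\beta^{(k-1)}).\tag{2}$$
No optimization is required.

**Proposition 1** *Suppose that $n\le p\le n^{1/\epsilon}$, $c_{n,p}\ge1$ and $\alpha_n\le1$. Let $\mathbb E_0$ denote expectation given fold $0$. With probability at least $1-1/p$, for all unit vectors $a$ and $b$,*
$$\mathbb E_0\{a^\top(\Omega^{(K)}-\Omega)b\}^2\lesssim\alpha_n^{2K+2}+v_K^2,\qquad\mathbb E_0\{a^\top(\beta^{(K)}-\beta)\}^2\lesssim\alpha_n^{2K}+v_K^2.$$

*Proof* By Bernstein's inequality and a union bound, all entries of $S_0-\Sigma$ are at most $C_0\lambda/2$ in magnitude with probability at least $1-1/p$. On this event, $|\hat\sigma_{ij}-\sigma_{ij}|\le\frac32\min(|\sigma_{ij}|,C_0\lambda)$ for $i\ne j$. Summing over a column gives $\|\hat\Sigma-\Sigma\|_\infty\lesssim\alpha_n$, and Weyl's inequality gives $\|\tilde\Sigma-\Sigma\|_2\lesssim\alpha_n$. Thus $\|P\|_2\le\kappa$, and both $R=I-P\Sigma$ and $P-\Omega$ have spectral norm $O(\alpha_n)$.

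Let $x_k$ denote either $(\Omega^{(k)}-\Omega)b$ or $\beta^{(k)}-\beta$. Then $x_k=Rx_{k-1}+\xi_k$, where, respectively,
$$\xi_k=-P(S_k-\Sigma)\Omega^{(k-1)}b\quad\text{or}\quad\xi_k=P\{r_k-\Sigma\beta-(S_k-\Sigma)\beta^{(k-1)}\}.$$
Centered jointly Gaussian variables satisfy $\operatorname{Var}(UV)\le2\operatorname{Var}(U)\operatorname{Var}(V)$. Hence, given the earlier folds, $\xi_k$ has mean zero and covariance at most $Cn^{-1}(1+\|x_{k-1}\|_2^2)I$. Taking traces, we obtain $\mathbb E_0\|x_k\|_2^2\lesssim(p/n)^k$ by induction. Finally,
$$a^\top x_K=a^\top R^Kx_0+\sum_{k=1}^Ka^\top R^{K-k}\xi_k.$$
The $k$th summand has second moment $O\{n^{-1}(p/n)^{k-1}\}=O(v_K^2)$. Since $\|x_0\|_2\lesssim\alpha_n$ in the first problem and $\|x_0\|_2\le1$ in the second, both bounds follow. □

### 2.3 The choice of K

Assume (A1) and (A2). For $\Omega$, let $K$ be the largest integer with $v_K\le\delta_+^K$. Then $1\le K\le1+1/\epsilon$, and both $v_K$ and $\delta_+^{K+1}$ are at most $\psi(\delta_+)$. For $\beta$, let $K$ be the largest integer with $v_K\le\delta_+^{K-1}$. Then $v_K$ and $\delta_+^K$ are at most $\varphi(\delta_+)$.

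We clip the entries of $\Omega^{(K)}$ to $[-\kappa,\kappa]$, its diagonal to $[\kappa^{-1},\kappa]$, and the entries of $\beta^{(K)}$ to $[-1,1]$. Call the results $\hat\Omega$ and $\hat\beta$. The exceptional event in Proposition 1 contributes $O(1/p)$ to their risks, and $\rho_{12}$ is a Lipschitz function of the clipped entries. Therefore,
$$\mathcal R(\omega_{12})+\mathcal R(\rho_{12})\lesssim\psi(\delta_+),\qquad\mathcal R(\beta_1)\lesssim\varphi(\delta_+).\tag{3}$$

Given fold $0$, each unclipped error is a Gaussian polynomial of degree at most $2K$. For at most $p^2$ variables, $\mathbb E\max_i|Z_i|\le p^{2/t}\max_i\|Z_i\|_{L^t}$. Theorem A(i) with $t=\log p$ now yields
$$\mathbb E\max_{i,j}|\hat\omega_{ij}-\omega_{ij}|\lesssim(\log p)^K\psi(\delta_+),\qquad\mathbb E\|\hat\beta-\beta\|_\infty\lesssim(\log p)^K\varphi(\delta_+).\tag{4}$$
If $\alpha_n>1$, then $\psi(\delta_+)=\varphi(\delta_+)=1$, and (3) and (4) hold by clipping alone.

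## 3 Minimax optimality of the corrected estimator

### 3.1 Sparse matrices that imitate dense ones

We first show that, as far as low-order moments are concerned, a small shift can be produced by a variable that is usually zero.

**Lemma 1** *Let $D\ge2$ be an integer and let $0<\pi\le1/(8D^4)$. There are probability measures $\nu_m$ on $[-1,1]$, indexed by $|m|\le\pi/(4D)$, such that $\nu_0$ is symmetric, $\nu_m(\{0\})\ge1-\pi$, and*
$$\int f(x)\,d\nu_m(x)=\int f(x+m)\,d\nu_0(x)$$
*for every polynomial $f$ of degree at most $D$.*

*Proof* Let $\|f\|$ be the supremum norm on $[-1,1]$. The polynomial inequalities of Bernstein and Markov give $|f'(0)|\le D\|f\|$ and $\|f^{(j)}\|\le D^{2j}\|f\|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-1,1]$, of total variation at most $D$, with $\int f\,d\mu=f'(0)$ for all such $f$.

Normalize $|\mu|$ to a probability measure and symmetrize it. The result $\bar\mu$ satisfies $|\mu|\le2D\bar\mu$. Let $U$ be the uniform law on $[-1,1]$ and put $\nu=(\bar\mu+U)/2$. Define $\nu_0$ as $\pi\nu$ plus an atom of mass $1-\pi$ at zero.

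Consider the linear functional
$$\begin{aligned}\Lambda_m(f)&=\int\{f(x+m)-f(x)\}\,d\nu_0-mf'(0)\\&=(1-\pi)\{f(m)-f(0)-mf'(0)\}-\pi mf'(0)+\pi\int\{f(x+m)-f(x)\}\,d\nu.\end{aligned}$$
Since $|m|D^2\le1$, Taylor's formula gives
$$|\Lambda_m(f)|\le(m^2D^4+\pi|m|D+2\pi|m|D^2)\|f\|\le\pi^2D^2\|f\|.$$
Let $P_j$ be the Legendre polynomials, for which $\|P_j\|=1$, and set $g_m=\sum_{j=0}^D(2j+1)\Lambda_m(P_j)P_j$. Then $\int fg_m\,dU=\Lambda_m(f)$ and $\|g_m\|\le(D+1)^2\pi^2D^2\le\pi/2$.

Put $\nu_m=\nu_0+m\mu+g_mU$. It has the required moments, and in particular has mass one. Moreover, $|m\mu|\le\pi\bar\mu/2$ and $|g_m|U\le\pi U/2$. Hence $\nu_m$ is nonnegative and retains mass at least $1-\pi$ at zero. □

From now on, $D=\lceil202\log p\rceil$. For a random symmetric matrix $\Gamma$, let $\mathbb M(\Gamma)$ be the law obtained by drawing $\Gamma$ once and then drawing $n$ independent $N(0,\Gamma)$ vectors. If $\Gamma$ is not positive definite, the vectors are set to zero. Let $\mathcal S$ be the space of symmetric matrices supported on the off-diagonal positions of the leading $p\times p$ block.

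**Lemma 2** *Assume (A1), and let $\pi>0$ satisfy $p\pi\lambda\lesssim\log p$. Let $\Gamma_0$ be symmetric of order $p$ or $p+1$. Let $L\in\mathcal S$ satisfy $|L_{ij}|\le\pi\lambda/(4D)$ and $\gamma_1(\Gamma_0+L)\ge5/8$. There are random matrices $\Xi,Z\in\mathcal S$, each with independent entries above the diagonal, such that:*

(a) *the law of $\Xi$ depends on neither $\Gamma_0$ nor $L$;*

(b) *$\mathbb EZ=L$, $|Z_{ij}|\le\lambda$ and $\Pr(Z_{ij}\ne0)\le\pi$;*

(c) *for each fixed $\eta>0$, the events $\|\Xi\|_2>\eta$ and $\|Z-L\|_2>\eta$ each have probability at most $p^{-3}$;*

(d) *$\mathrm{TV}\{\mathbb M(\Gamma_0+L+\Xi),\mathbb M(\Gamma_0+Z)\}\le1/p$.*

*Proof* We have $\pi\lesssim\lambda$, so Lemma 1 applies. Take $\Xi_{ij}/\lambda\sim\nu_0$ and $Z_{ij}/\lambda\sim\nu_{L_{ij}/\lambda}$, all independent for $i<j\le p$. This gives (a) and (b).

Replace the entries $L_{ij}+\Xi_{ij}$ by $Z_{ij}$ one at a time. Every intermediate matrix has mean $\Gamma_0+L$. Its centered entries are bounded by $2\lambda$ and have variance at most $\pi\lambda^2$. Since $p\pi\lambda^2\lesssim\lambda\log p$, Theorem A(ii) shows that it is within $\eta$ of its mean in spectral norm, except with probability at most $p^{-3}$. The first and last matrices give (c).

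Consider the replacement at $(i,j)$, and condition on the other entries. The matrix is $\Gamma+tH$, where $H=e_ie_j^\top+e_je_i^\top$. The two laws of $t$ are supported on $[-2\lambda,2\lambda]$ and share their first $D$ moments. Taking $\eta=1/8$ above shows that $\gamma_1(\Gamma)\ge1/3$ except with probability at most $p^{-3}$.

In that case, the two nonzero eigenvalues $h_1,h_2$ of $\Gamma^{-1/2}H\Gamma^{-1/2}$ are at most $3$ in magnitude. Write $f_t$ for the density of $N(0,\Gamma+tH)^{\otimes n}$. By (1),
$$\int\frac{f_tf_{t'}}{f_0}=\prod_{l=1}^2(1-tt'h_l^2)^{-n/2}=\sum_{r\ge0}a_r(tt')^r,\qquad a_r\ge0.$$
Let $\bar f$ and $\bar f'$ be the two mixtures over $t$. The terms with $r\le D$ cancel, so
$$\int\frac{(\bar f-\bar f')^2}{f_0}\le4\sum_{r>D}a_r(4\lambda^2)^r\le4e^{-D}(1-36e\lambda^2)^{-n}\le4e^{-D}p^{72e}\le4p^{-6}.$$
By the Cauchy–Schwarz inequality, their total variation distance is at most $p^{-3}$. Each replacement therefore costs at most $2p^{-3}$, and there are fewer than $p^2/2$ replacements. □

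### 3.2 A chain that hides its sign

Fix $k\ge1$. Consider layers $0,\dots,k$ of sizes $N_0=N_k=1$ and $N_1=\dots=N_{k-1}=N$. Let $\zeta_j\in\{-1,1\}^{N_j}$ be independent and uniform. Put $\bar\zeta_j=\zeta_j/\sqrt{N_j}$ and $\theta=\zeta_0\zeta_k$.

An *observation of link $j$* is a pair $(x,x')\in\mathbb R^{N_{j-1}}\times\mathbb R^{N_j}$ that, given $\zeta$, is jointly Gaussian with standard marginals and cross-covariance $\varrho_j\bar\zeta_{j-1}\bar\zeta_j^\top$. Let $\mathcal W$ consist of $n$ observations of each link, all independent given $\zeta$.

**Lemma 3** *There is a constant $C_k$ with the following property. If $\varrho_1=\dots=\varrho_{k-1}=\delta$, all $\varrho_j\in(0,1/9]$, and $C_kn\delta^2\le N$, then*
$$\mathbb E\big[\{\mathbb E(\theta\mid\mathcal W)\}^2\big]\le\frac18+C_k\frac{n^k}{N^{k-1}}\prod_{j=1}^k\varrho_j^2.$$

*Proof* We first compare one Gaussian observation $W$ of link $j$ with a discrete observation $V$. Write $\varrho=\varrho_j$. An edge of the link is a pair $e=(i,i')$, and its sign is $\zeta_e=\zeta_{j-1,i}\zeta_{j,i'}$. To generate $V$, draw $J\ge0$ with $\Pr(J=r)=(36\varrho^2)^r$ for $r\ge1$. Then reveal $J$ independent uniform edges together with their signs. Note that $\mathbb EJ\le144\varrho^2$.

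We claim that, under *any* law of $\zeta$,
$$\operatorname{Var}\{\mathbb E(\theta\mid W)\}\le\operatorname{Var}\{\mathbb E(\theta\mid V)\}.\tag{5}$$
Put $g=\theta-\mathbb E\theta$. Let $b_r^2$ be the average of $\{\mathbb E(g\zeta_{e_1}\cdots\zeta_{e_r})\}^2$ over all $r$-tuples of edges, with $b_r\ge0$. In particular, $b_0=0$. The product of the revealed signs is a function of $V$ of modulus one. By the Cauchy–Schwarz inequality, the right side of (5) is therefore at least $\sum_{r\ge1}(36\varrho^2)^rb_r^2$.

By Mehler's formula, the density of $W$ given $\zeta$, relative to the standard Gaussian measure, is
$$\ell_\zeta(x,x')=\sum_{r\ge0}\varrho^rH_r(x^\top\bar\zeta_{j-1})H_r(x'^\top\bar\zeta_j),$$
where the $H_r$ are the orthonormal Hermite polynomials. For unit vectors $z$ and $z'$, the Gaussian inner product of $H_r(x^\top z)$ and $H_r(x^\top z')$ is $(z^\top z')^r$. Expanding the square with an independent copy of $\zeta$ shows that the $r$th term of $\mathbb E_\zeta(g\ell_\zeta)$ has $L^2$ norm $\varrho^rb_r$. This term has degree at most $2r$. Theorem A(i) and the Cauchy–Schwarz inequality give
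$$\|\mathbb E_\zeta(g\ell_\zeta)\|_{L^4}^2\le\Big\{\sum_{r\ge1}(3\varrho)^rb_r\Big\}^2\le\sum_{r\ge1}(18\varrho^2)^rb_r^2.$$
By Jensen's inequality and a two-dimensional Gaussian integral,
$$\|1/\mathbb E_\zeta\ell_\zeta\|_{L^2}^2\le\mathbb E_\zeta\|1/\ell_\zeta\|_{L^2}^2=(1-\varrho^2)^{3/2}(1-9\varrho^2)^{-1/2}\le4.$$
The left side of (5) is the Gaussian integral of $\{\mathbb E_\zeta(g\ell_\zeta)\}^2/\mathbb E_\zeta\ell_\zeta$. It is thus at most $2\sum_{r\ge1}(18\varrho^2)^rb_r^2$, which proves (5).

Now replace the $nk$ Gaussian observations by discrete ones, one at a time. At each step, apply (5) to the conditional law of $\zeta$ given all the other observations. The second moment of the posterior mean of $\theta$ does not decrease.

At the end we observe a random graph with signed edges. If layers $0$ and $k$ are not connected, flipping all signs in the component of layer $0$ preserves the observations and reverses $\theta$. The posterior mean is then zero. It remains to bound the probability of a connection.

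Let $t_j=1152kn\varrho_j^2$ and $t=1152kn\delta^2$. By Markov's inequality, with probability at least $7/8$, every link $j$ reveals at most $t_j$ edges. Condition on such counts. The links are independent, and $r$ specified distinct edges of link $j$ all appear with probability at most $\{t_j/(N_{j-1}N_j)\}^r$.

For $k\ge2$, a self-avoiding path between the end layers has a first edge, a last edge and $l\ge k-2$ inner edges. There are $N$ choices for the first edge and at most $2N$ for each inner edge. If $4t\le N$, the expected number of such paths is at most
$$t\,\frac{t_k}N\sum_{l\ge k-2}\Big(\frac{2t}N\Big)^l\le t_k\Big(\frac{2t}N\Big)^{k-1}.$$
The last expression also bounds the probability of a connection when $k=1$. □

### 3.3 The minimax rates

**Theorem 1** *Under* (A1) *and* (A2), *for $\tau=\omega_{12}$ and for $\tau=\rho_{12}$,*
$$\psi(\delta_-)\lesssim\mathcal R(\tau)\lesssim\psi(\delta_+),\qquad\text{and}\qquad\varphi(\delta_-)\lesssim\mathcal R(\beta_1)\lesssim\varphi(\delta_+).$$
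*In each case the two sides differ by a factor of at most $(\log p)^{2+1/\epsilon}$. Up to powers of $\log p$, these are also the minimax rates for the losses $\max_{i,j}|\hat\omega_{ij}-\omega_{ij}|$ and $\|\hat\beta-\beta\|_\infty$, respectively.*

In the ranges governed by the dimension, there is no logarithmic gap. If $\delta_+^{k+1}\le v_k\le\delta_-^k$, the theorem gives $\mathcal R(\tau)\asymp v_k$. If $\delta_+^k\le v_k\le\delta_-^{k-1}$, it gives $\mathcal R(\beta_1)\asymp v_k$.

*Proof* The upper bounds are (3) and (4), and the comparison of the two sides follows from $\delta_-\ge\delta_+/\log p$. Only the lower bounds for a single entry remain.

Let $\Delta$ be $\psi(\delta_-)$ or $\varphi(\delta_-)$, according to the problem, and let $k\le2+1/\epsilon$ attain the maximum. Then $n^{-1/2}\le\Delta\le1\wedge v_k$. For a small constant $c_0\le1/9$, set
$$\varrho_1=\dots=\varrho_k=\delta=c_0\Delta^{1/k}.$$
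In the regression problem with $k\ge2$, set instead $\varrho_1=\dots=\varrho_{k-1}=\delta=c_0\Delta^{1/(k-1)}$ and $\varrho_k=c_0$. In all cases,
$$\prod_j\varrho_j=c_0^k\Delta,\qquad\delta\le c_0\delta_-,\qquad\delta\le\Delta^{1/k}.\tag{6}$$

*Step 1: a dense matrix.* Fix $0<\eta\le(1-\kappa^{-1})/8$. Put
$$h=\lceil2/\epsilon^2\rceil,\qquad d=\lfloor\{p/(k+3)\}^{1/h}\rfloor,\qquad N=d^h.$$
Then $N\asymp p$ and $d\le n^{\epsilon/2}$. On disjoint sets of coordinates, place two complete $d$-ary trees of depth $h$, rooted at coordinates $1$ and $2$, and $k-1$ blocks of size $N$. This uses at most $(k+3)N\le p$ coordinates.

Let $T$ have the entry $-\eta/\sqrt d$ on each tree edge and zero elsewhere. Let $u_0,\dots,u_h$ and $u_0',\dots,u_h'$ be the indicators of the levels of the two trees, normalized to unit length. The block of $T$ between consecutive levels has norm $\eta$, so $\|T\|_2\le2\eta$. Also, $Tu_i=-\eta(u_{i-1}+u_{i+1})$ with $u_{-1}=u_{h+1}=0$, and likewise for $u_i'$.

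Put $Q_0=u_h$ and $Q_k=u_h'$. For $0<j<k$, let $Q_j$ embed $\mathbb R^N$ as the $j$th block. In the regression problem, omit the second tree, regard $Y$ as coordinate $p+1$, and take $Q_k=e_{p+1}$. With $z_j=Q_j\bar\zeta_j$, define
$$M=\eta\sum_{j=1}^k\varrho_j(z_{j-1}z_j^\top+z_jz_{j-1}^\top).$$
The $z_j$ are orthonormal, so $\|M\|_2\le\eta$. Let $\Gamma$ be the leading $p\times p$ block of $I+T+M$.

In the first problem, the span of $u_0,\dots,u_h,z_1,\dots,z_{k-1},u_h',\dots,u_0'$ is invariant under $\Gamma$. On this span, $\Gamma$ is a positive-definite tridiagonal matrix $\mathsf J$ with unit diagonal, so $0<\det\mathsf J\le1$. The cofactor formula gives
$$e_1^\top\Gamma^{-1}e_2=\pm\,\theta\,\eta^{2h+k}c_0^k\Delta/\det\mathsf J,\tag{7}$$
where the sign $\pm$ does not depend on $\zeta$.

In the regression problem, $\operatorname{Cov}(X,Y)=y:=\eta\varrho_k\zeta_kz_{k-1}$. The same calculation on the span of $u_0,\dots,u_h,z_1,\dots,z_{k-1}$ gives (7) for $e_1^\top\Gamma^{-1}y$, with $\eta^{h+k}$ in place of $\eta^{2h+k}$.

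*Step 2: a sparse matrix.* Let $L$ be the part of $M$ in the leading $p\times p$ block. It has zero diagonal, and its entries are at most $\delta/N$ in magnitude. Given $\zeta$, apply Lemma 2 with
$$\Gamma_0=I+T+M-L,\qquad\pi=4D\delta/(N\lambda).$$
Our prior is the law of $\Gamma_0+Z$. The covariance of $X$ is then $\Sigma=\Gamma+F$, where $F$ is the leading block of $Z-L$. By Lemma 2(c), the spectrum of $\Gamma_0+Z$ lies in $[1-4\eta,1+4\eta]\subset[\kappa^{-1},\kappa]$ with probability tending to one.

Put $s=c_{n,p}\lambda^{-q}/(2\kappa)$, so that $s\gtrsim n^\epsilon$. By (6), $p\pi\lesssim c_0\alpha_n/\lambda\lesssim c_0s$. Hence $p\pi\le s/6$ for small $c_0$. By Chernoff's bound, every column of $Z$ has at most $s$ nonzero entries, except with probability at most $p2^{-s}$. In that case,
$$\max_j\sum_{i\ne j}|\sigma_{ij}|^q\le d+1+s\lambda^q\le c_{n,p}/\kappa.\tag{8}$$
Thus $\Sigma\in\mathcal F$ with probability tending to one. On the same event, the regression parameters satisfy $\sigma^2\le\operatorname{Var}(Y)=1$ and $\|\beta\|_2=\|\Sigma^{-1}y\|_2\le1$.

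*Step 3: the target retains its sign.* We use the identity
$$\Sigma^{-1}-\Gamma^{-1}=-\Gamma^{-1}F\Gamma^{-1}+\Gamma^{-1}F\Sigma^{-1}F\Gamma^{-1}.\tag{9}$$
Given $\zeta$, for fixed unit vectors $a$ and $b$, Lemma 2(b) implies $\mathbb E(a^\top Fb)^2\le2\pi\lambda^2$ and $\mathbb E\|Fa\|_2^2\le p\pi\lambda^2$. By (6) and $\Delta\ge n^{-1/2}$,
$$p\pi\lambda^2\asymp\delta\lambda\log p\le\Delta\,n^{-1/(2k)}(\log p)^{3/2}=o(\Delta).$$
It follows that $\pi\lambda^2=o(1/p)=o(\Delta^2)$. Hence, for bounded vectors $a$ and $b$ that depend only on $\zeta$,
$$a^\top(\Sigma^{-1}-\Gamma^{-1})b=o_P(\Delta).\tag{10}$$
By (7), with probability tending to one, each of the targets $\omega_{12}$, $\rho_{12}$ and $\beta_1$ has magnitude at least $c_1\Delta$ for a constant $c_1>0$, and its sign is a known multiple of $\theta$.

*Step 4: the sign cannot be recovered.* Given one observation $(x_j,x_j')$ of each link, the vector
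$$\sqrt\eta\sum_{j=1}^k(Q_{j-1}x_j+Q_jx_j')$$
is conditionally Gaussian with covariance $\eta\Pi+M$. Here $\Pi=\sum_j(Q_{j-1}Q_{j-1}^\top+Q_jQ_j^\top)\preceq2I$ does not depend on $\zeta$.

Form $n$ such vectors from $\mathcal W$. Draw $\Xi$ once, and add an independent $N(0,I+T-\eta\Pi+\Xi)$ vector to each of them. This is possible whenever $\|\Xi\|_2\le\eta$, and it requires no knowledge of $\zeta$. The resulting vectors have conditional covariance $\Gamma_0+L+\Xi$. By Lemma 2, we have simulated the data under our prior from $\mathcal W$, up to total variation $o(1)$ uniformly in $\zeta$.

By (6), $N\asymp p\ge n$ and $\Delta\le v_k$, Lemma 3 applies for small $c_0$, and its bound is $1/8+O(c_0^{2k})\le1/4$. Every guess of $\theta$ based on $\mathcal W$ is then wrong with probability at least
$$\tfrac12\{1-\mathbb E|\mathbb E(\theta\mid\mathcal W)|\}\ge\tfrac14.$$
Apply this to the guess given by the sign of an estimator. By Steps 2 and 3, with probability at least $1/4-o(1)$, the parameter belongs to the model and the estimation error is at least $c_1\Delta$. □

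### 3.4 The boundary for root-n estimation

At the first transition, a different prior removes the logarithmic gap. It hides a sparse matrix in a random set of columns, as Cai and Wu (2020) do for a detection problem, and attaches it to the leaves of a tree.

**Theorem 2** *Assume* (A1), *and let $\tau$ be $\omega_{12}$ or $\rho_{12}$.*

(i) *If $p\ge n^\epsilon(n\delta_+^2)^2$, then $\mathcal R(\tau)\asymp n^{-1/2}+\delta_+^2$.*

(ii) *If $p\ge n^{1+\epsilon}$, then $\mathcal R(\tau)=O(n^{-1/2})$ if and only if $\alpha_n=O(n^{-1/4})$. For $q=0$ and $c_{n,p}=s$, this condition is $s^2\log p=O(\sqrt n)$.*

*Proof* Proposition 1 with $K=1$, followed by clipping, gives the upper bounds. The two-point comparison of $\Sigma=I\pm(4\sqrt n)^{-1}(e_1e_2^\top+e_2e_1^\top)$ gives $\mathcal R(\tau)\gtrsim n^{-1/2}$. We prove that
$$\mathcal R(\tau)\gtrsim\delta^2\quad\text{whenever}\quad n^{-1/4}\le\delta\le\delta_+\ \text{ and }\ p\ge n^{\epsilon/2}(n\delta^2)^2.\tag{11}$$
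Part (i) then follows with $\delta=\delta_+$. Part (ii) follows with $\delta=\alpha_n\wedge n^{-1/4+\epsilon/8}$, along any subsequence on which $n^{1/4}\alpha_n\to\infty$.

Keep $\eta$ and $h$ as above, and put $s=\lfloor\delta/(4\lambda)\rfloor$ and $b=\eta\wedge(\epsilon^2/64)$. Take one $d$-ary tree of depth $h$ with root $1$ and weights $-\eta/\sqrt d$. Choose $d$ so that it has $m=d^h\asymp s^2n^{\epsilon/8}$ leaves. Then $m^2\lesssim pn^{-\epsilon/4}$ and $d\le n^{\epsilon/2}$. Attach coordinate $2$ above the root with weight $-\eta$. Let $A$ be the identity plus the weighted adjacency matrix of this graph.

The Neumann series shows that $A^{-1}$ is entrywise nonnegative and that $(A^{-1})_{i1}\ge\eta^h/\sqrt m$ at each leaf $i$. A walk between leaves crosses each level equally often upward and downward. The walks of length $l$ from one leaf to all leaves therefore have total absolute weight at most $(2\eta)^l$. Hence the leaf-by-leaf block of $A^{-1}$ has row sums at most $2$.

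Choose a uniform set $\mathcal T$ of $m$ coordinates outside this graph. For leaves $i$ and $j\in\mathcal T$, let $B_{ij}$ independently equal $b\lambda$ with probability $s/m$, and zero otherwise. All other entries of $B$ are zero. Put
$$\Sigma_B=\begin{pmatrix}A&B\\B^\top&I\end{pmatrix}.$$
We condition on the event $\mathcal E$ that every leaf row and every column in $\mathcal T$ has between $s/2$ and $2s$ nonzero entries. Since $s\ge n^{1/5}$, we have $\Pr(\mathcal E)\to1$. On $\mathcal E$, the row and column sums of $B$ are at most $b/2$, and $d+1+2s\lambda^q\le c_{n,p}$. Thus $\Sigma_B\in\mathcal F$, and also $\Sigma_0\in\mathcal F$.

By the Schur complement formula,
$$\omega_{11}(B)-\omega_{11}(0)=e_1^\top\{(A-BB^\top)^{-1}-A^{-1}\}e_1\ge\|B^\top A^{-1}e_1\|_2^2\ge(sb\lambda\eta^h/2)^2\asymp\delta^2.$$
The second row of $\Sigma_B\Omega=I$ gives $\omega_{12}=\eta\omega_{11}$ and $\omega_{22}=1+\eta^2\omega_{11}$. Consequently, $\omega_{12}$ and $\rho_{12}$ both differ from their values at $B=0$ by at least a constant multiple of $\delta^2$.

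It remains to show that the mixture over $B$ is close to the law under $\Sigma_0$. Let $(\mathcal T',B')$ be an independent copy. By (1), the cross moment of the two likelihood ratios is $\det(I-G)^{-n}$, where $G$ is the submatrix of $B^\top A^{-1}B'$ indexed by $\mathcal T\cap\mathcal T'$. This matrix is nonnegative and has column sums at most $1/2$. Therefore $\operatorname{tr}G^r\le2^{1-r}\sum_j\max_lG_{jl}$, and
$$\det(I-G)^{-n}\le\exp\Big(2n\sum_j\max_lG_{jl}\Big).$$

Fix $\mathcal T$, $\mathcal T'$ and $B'$. On the right side we drop the conditioning on $\mathcal E$ for $B$, at the cost of a factor $1+o(1)$. The rows of $G$ are then independent. On the leaves, each column $w$ of $A^{-1}B'$ satisfies $0\le w_i\le2b\lambda$ and $\sum_iw_i\le4sb\lambda$. By convexity,
$$\mathbb E\,e^{2nG_{jl}/b}\le\exp\Big\{\frac sm\sum_i(e^{2n\lambda w_i}-1)\Big\}\le\exp(2s^2p^{4b}/m)\le2.$$
Summing over $l$ and applying Jensen's inequality gives $\mathbb E\exp(2n\max_lG_{jl})\le(2m)^b$.

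The moment generating function of the hypergeometric variable $|\mathcal T\cap\mathcal T'|$ is at most that of the corresponding binomial variable (Hoeffding 1963, Theorem 4). The mixture likelihood ratio thus has second moment at most
$$(1+o(1))\,\mathbb E(2m)^{b|\mathcal T\cap\mathcal T'|}\le(1+o(1))\exp\{2m^2(2m)^b/p\}=1+o(1).$$
The total variation distance tends to zero, and (11) follows by Le Cam's method. □

### 3.5 Other matrix functions

The rate $\psi$ is not special to the inverse. The next result covers, for example, the whitening matrix $\Sigma^{-1/2}$ and the matrix logarithm.

**Theorem 3** *Let $f$ be real on $[\kappa^{-1},\kappa]$, holomorphic on a connected complex neighborhood of this interval, and not a polynomial. Under* (A1) *and* (A2), *with constants that may depend on $f$,*
$$\psi(\delta_-)\lesssim\mathcal R\{f(\Sigma)_{12}\}\lesssim\psi(\delta_+).$$

*Proof* Cauchy's formula writes $f(\Sigma)$ as an integral of $(\Sigma-wI)^{-1}$ over a fixed contour around the interval. If $\alpha_n$ exceeds a small constant, then $\psi(\delta_+)\gtrsim1$ and the upper bound is trivial. Otherwise, $(\tilde\Sigma-wI)^{-1}$ is uniformly bounded on the contour, on the event of Proposition 1. Run (2) with $\tilde\Sigma-wI$ and $S_k-wI$ in place of $\tilde\Sigma$ and $S_k$. The proof of that proposition applies uniformly in $w$. Integrating, taking the real part and clipping gives the upper bound. We return zero if the contour meets the spectrum of $\tilde\Sigma$.

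For the lower bound, use the prior in Theorem 1. The matrix $\mathsf J$ has order $l+1$, where $l=2h+k$ does not depend on $\eta$. Choose $x_0\in(\kappa^{-1},\kappa)$ with $f^{(l)}(x_0)\ne0$. Take $\eta$ so small that the interval $x_0[1-4\eta,1+4\eta]$ lies in $[\kappa^{-1},\kappa]$ and contains no zero of $f^{(l)}$. Multiply the covariance matrices by $x_0$. By (8), they remain in $\mathcal F$ with probability tending to one.

Interpolate $f$ at the eigenvalues of $x_0\mathsf J$, which are distinct, by a polynomial of degree at most $l$. Only the $l$th power contributes to the corner entry, and its coefficient is $f^{(l)}(x)/l!$ for some $x$ in the above interval. Hence
$$f(x_0\Gamma)_{12}=\theta\,(x_0\eta)^lc_0^k\Delta\,f^{(l)}(x)/l!,$$
which replaces (7). The identity (9) and the moment bounds following it hold for the resolvents, uniformly on the contour. Integration gives $f(x_0\Sigma)_{12}-f(x_0\Gamma)_{12}=o_P(\Delta)$. Step 4 is unchanged. □

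## 4 Application to MVP

Let $X$ be a vector of asset returns and $Y$ the return of a position to be hedged. The weights that minimize $\operatorname{Var}(Y-w^\top X)$ are $w=\beta$. Theorem 1 therefore gives the best attainable ℓ∞ error for the minimum variance hedge, up to logarithmic factors.

For the fully invested MVP, the optimal variance is
$$V=\min_{w^\top\mathbf 1=1}w^\top\Sigma w=(\mathbf 1^\top\Omega\mathbf 1)^{-1}.$$

**Theorem 4** *Under* (A1) *and* (A2),
$$\psi(\delta_-)\lesssim\inf_{\hat V}\sup_{\Sigma\in\mathcal F}\mathbb E|\hat V/V-1|\lesssim\psi(\delta_+).$$

*Proof* Put $a=\mathbf 1/\sqrt p$. Since $(pV)^{-1}=a^\top\Omega a\in[\kappa^{-1},\kappa]$, the risk is of the same order as $\mathcal R(a^\top\Omega a)$. The upper bound follows from Proposition 1 as in Sect. 2.3.

For the lower bound, use the prior in Theorem 1 with $T=0$, keeping the vectors $z_0,\dots,z_k$. On their span, $\Gamma$ is a nonrandom tridiagonal matrix $\mathsf J$ with off-diagonal entries $\eta\delta$. On the orthogonal complement it is the identity, so $\|\Gamma^{-1}-I\|_2\lesssim\delta$.

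We have $a^\top z_0=\zeta_0\sqrt{N/p}$ and $a^\top z_k=\zeta_k\sqrt{N/p}$, while $\mathbb E(a^\top z_j)^2=1/p$ for $0<j<k$. Hence, for a nonrandom number $t_0$,
$$a^\top\Gamma^{-1}a=t_0+2\theta\,(N/p)(\mathsf J^{-1})_{0k}+O_P(\delta/\sqrt p).$$
Here $|(\mathsf J^{-1})_{0k}|\ge(\eta c_0)^k\Delta$, and $\delta/\sqrt p=o(\Delta)$ by (6). By (10), with probability tending to one, $a^\top\Omega a-t_0$ has magnitude at least a constant multiple of $\Delta$, and its sign determines $\theta$. Step 4 of the proof of Theorem 1 completes the argument. □

## 5 Conclusion

Under (A1) and (A2), the matrix ℓ∞ rate $\alpha_n$, together with $n$ and $p$, determines the minimax accuracy of these downstream problems up to logarithmic factors. The dependence generally differs from the plug-in bound. Each correction of the FSPD inverse multiplies the bias bound by $\alpha_n$ and the noise bound by $\sqrt{p/n}$, and no estimator improves on the best stopping point by more than logarithmic factors. In particular, when $p\asymp n$ and $\alpha_n$ is polynomially small, every scalar target considered here is root-$n$ estimable.

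Several questions remain. The exact logarithmic factors are open outside the ranges identified after Theorem 1 and in Theorem 2. The choice of $K$ uses the sparsity radius, and we have not studied adaptation to it. We also place no bound on $\|\Sigma^{-1}\|_\infty$. With such a bound, as imposed by Cho et al. (2021), our upper bounds remain valid but faster rates may be possible.
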